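# The Cost of a Cut: Near-Tight Bounds for Differentiating Through Gossip in Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argus solves decentralized bilevel problems by estimating the lower-level solution with $K$ gossip steps and differentiating the estimate to obtain cutting planes. It charges $O(K)$ communication rounds per cut, as backpropagation would on a static network. We determine the cost when links expire. Let $N$ agents be reshuffled over a bounded-degree expander every $\tau$ rounds, with messages of $\Theta(\log N)$ bits. The cut coefficients cost $O(K)$ rounds if $2(K-1)\le\tau$. Otherwise they cost $\tilde\Theta(\sqrt N)$ rounds for $\tau\ge2$ and $\tilde\Theta(N)$ rounds for $\tau=1$. The lower bounds hold for scalar strongly convex quadratics and against all randomized protocols, including arbitrary network coding. We also give polynomial lower bounds for other deep cuts, and for linear protocols in every dimension.

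**Index Terms:** bilevel learning, cutting planes, time-varying networks, lower bounds, network coding.

## I. Introduction

Agents in a space-air-ground integrated network move while they learn, and two aircraft that exchange a model may not meet again for a long time. Averaging tolerates this well, because any well-connected graph can continue the work of the previous one. Decentralized learning theory therefore usually describes a changing network by its spectral gap.

Liu, Yang, Zhu, Yang and Zhao [1] take this approach to bilevel learning. Their algorithm, Argus, replaces the lower-level solution by the output $y^*(x)$ of $K$ decentralized steps. It measures the discrepancy between $y$ and $y^*(x)$ by a function $h$ and builds cutting planes from $\nabla h$. Their Theorem 2 counts $K+1$ broadcasts per agent for each update of the cuts.

Their convexity argument takes $K=1$. In that case an agent's estimate does not depend on the upper-level variable of any other agent. Capturing such dependence requires a larger $K$, and it is natural to ask what this costs. On a static graph the chain rule sends derivatives back along the links just used. On a changing graph those links may be gone, and each derivative must still reach one particular former neighbor.

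Standard arguments do not show that this is hard. An expander has no bottleneck, and it floods any single message in $O(\log N)$ rounds. Counting copies of packets does not suffice either, because agents may combine packets and adapt the combinations to earlier meetings.

**Contribution.** We prove the following.

- We determine the round complexity of the cut coefficients for every fixed depth $K$ and link lifetime $\tau$, up to a factor of at most $\log N$. Up to $K=\lfloor\tau/2\rfloor+1$ the cost is $O(K)$. One further step makes it polynomial in $N$.
- For $K=\tau+1$, changing the rule for choosing cuts does not help. Any valid cut with a constant fraction of the best depth obeys the same lower bound.
- Linear protocols need polynomially many rounds in every dimension, even with exact arithmetic and free knowledge of the past topology.

Our main lemma also bounds the time to deliver one bit from each agent to a fixed partner. To our knowledge, it is the first near-tight bound for this task under independent reshuffling that covers arbitrary coding.

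Section II reviews earlier work, and Section III gives the model. Section IV presents the hard instances and a matching algorithm. Section V states the theorems, Section VI concludes, and Section VII lists open questions. The proofs are in the Appendix.

**Table I. Lower bounds for time-varying networks.**

| Work | Task | Protocols covered | Network dependence |
|---|---|---|---|
| [6], [7] | Optimization | First-order methods | Inverse spectral gap |
| [9] | Unicast | Copy and forward | Delay/rate $=\Omega(N)$ |
| Theorem 1, Corollary 1 | Cut coefficients, unicast | All, with $\Theta(\log N)$-bit messages | $\tilde\Theta(\sqrt N)$ or $\tilde\Theta(N)$ rounds |
| Theorem 3 | Exact cut coefficients | Linear, any dimension | $N^{\Omega(1)}$ rounds |

## II. Related Work

We discuss bilevel methods, then communication in changing networks, and finally the origins of our tools.

### A. Bilevel Optimization

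Argus builds on the server-based cutting-plane method of [2]. In sequential computation, a gradient costs a constant multiple of a function value [3].

For time-varying networks, Terashita and Hara [4] approximate hypergradients by implicit differentiation, and Ma et al. [5] give a first-order method. These methods target the converged lower-level solution, which does not depend on the graphs used to find it. Our bounds concern the $K$-step estimate of [1] and do not apply to them.

### B. Communication in Time-Varying Networks

The optimization lower bounds of [6], [7] depend on the topology through its spectral gap, which is constant here.

Grossglauser and Tse [8] introduced relaying through mobile nodes. The closest work to ours is by Neely and Modiano [9]. In a cell model with independent reshuffling, they obtain delay $O(\sqrt N)$ from redundant relays. They also prove that delay divided by rate is $\Omega(N)$ for schemes that copy and forward packets. Our upper bound uses their relay scheme.

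The converse in [10] permits coding only to recover from erasures, and the dissemination bounds in [11] assume token forwarding. Such restrictions matter. Coding beats token-forwarding lower bounds in dynamic networks [12], and even outdated channel knowledge can be very useful to a code [13].

### C. Information-Theoretic Tools

We bound the effect of adaptivity by mutual information, following Russo and Zou [14]. Ghost samples are classical in learning theory, and absorbing fluctuations in a negative quadratic term is the idea behind offset complexities [15]. We combine these in a hybrid argument with two ghost samples per period of constant topology.

We use an entropy inequality for permutations [16], which is equivalent to an earlier inequality in [17]. Theorem 3 uses zero-pattern counting [18], as was done for minrank in [19].

## III. System Model

### A. Network Model

Let $H$ be a connected $d$-regular graph on $N$ *slots*, with $d\ge3$. Time is divided into *epochs* of $\tau$ rounds. In each epoch the agents occupy the slots according to a fresh uniformly random bijection, called the *placement*. Agents in adjacent slots are neighbors.

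In round $k$, let $\mathcal N_i^k$ be the neighbors of agent $i$, let $A_k$ be the adjacency matrix, and put $W_k=(I+A_k)/(d+1)$.

For example, $H$ may be a 6-regular Ramanujan graph of large girth [20]. Then every $W_k$ satisfies Assumption 2 of [1] with $\|W_k-\mathbf 1\mathbf 1^\top/N\|_2<0.79$.

### B. Federated Learning Model

Each agent has a name and a private input. All agents know $H$ and share a random seed.

In each round, every agent broadcasts a string of $B\ge\log_2N$ bits. It then observes its own slot and the names, slots and strings of its neighbors. Its *view* consists of its name, its input and all its observations so far.

A *protocol* specifies broadcasts and outputs as arbitrary functions of the view and the seed. Computation and memory are unlimited, and there are no stragglers.

### C. Problem Formulation

Agent $i$ holds variables $x_i,y_i$ and a lower-level loss $g_i$. We use the estimator in Eqs. (5)–(7) of [1], with zero initial values and the graph of the current round. Let $\tilde g_i$ be the linearization of $g_i$ in $x_i$, and let $r$ be the common regularizer. The first step is local:
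$$z_i^1=\operatorname{prox}_r\big(-\eta\nabla_y\tilde g_i(x_i,0)\big).$$
In round $k=1,\dots,K-1$, neighbors exchange $z^k$ and set
$$
\begin{aligned}
\varphi_{ij}&\leftarrow\varphi_{ij}+\eta_\varphi(z_i^k-z_j^k),\qquad j\in\mathcal N_i^k,\\
z_i^{k+1}&=\operatorname{prox}_r\Big((W_kz^k)_i-\eta\nabla_y\tilde g_i(x_i,z_i^k)-2\eta\sum_{j\in\mathcal N_i^k}\big[\varphi_{ij}+\mu(z_i^k-z_j^k)\big]\Big).
\end{aligned}\tag{1}
$$
With $y^*(x)=z^K$, the constraint to be approximated is
$$h(x,y)=\|y-y^*(x)\|_1+\lambda\|y-y^*(x)\|_2^2\le\varepsilon. \tag{2}$$
The cut at a query point has coefficients $a_j=\partial h/\partial x_j$ and $b_j=\partial h/\partial y_j$ [1, Eqs. (24)–(25)]. Agent $j$ needs both to update its variables. It can compute $b_j$ locally, so the task is to compute $a_j$.

Equation (1) only defines the target. A protocol may send whatever it likes, starting in round 1.

Argus restricts $h$ to each neighborhood. These restrictions sum to a fixed multiple of $h$, so an agent that knows its coefficient in every neighborhood cut also knows $a_j$.

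## IV. Proposed Construction and Algorithm

### A. Hard Instances

Take scalar variables, $r=0$, and
$$g_i(x_i,y_i)=\tfrac12y_i^2-(x_i+s_i)y_i, \tag{3}$$
where the private inputs $s_i\in\{-1,1\}$ are independent and uniform.

Here $\tilde g_i=g_i$ and (1) is linear. Hence $y^*(x)=J(x+s)$ for a matrix $J$ determined by the graphs of rounds $1,\dots,K-1$. In particular, $h$ is convex for every $K$.

For small $\eta$, every row of $J$ has $\ell_1$ norm at most $1/2$ (Lemma 4). At the query point $x=0$, $y=-\mathbf 1$, all entries of $y^*-y$ are then at least $1/2$, and
$$a=(1+2\lambda)J^\top\mathbf 1+2\lambda J^\top Js. \tag{4}$$
The estimate involves $J$, whereas the cut involves $J^\top J$, which reaches twice as far.

### B. Backpropagation over Expired Links

In (1), agents interact only through the values $z_j^k$ they receive. Reverse-mode differentiation returns one derivative for each such value.

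**Algorithm 1.**

1. Run (1), recording the names of the neighbors in each round.
2. For $k=K-1,\dots,1$, each agent $i$ computes, for every $j\in\mathcal N_i^k$, the derivative of $h$ with respect to its copy of $z_j^k$. It forms a packet addressed to $j$. The packets are delivered as follows, where $C$ is a large constant.
   - If $2(K-1)\le\tau$, the links still exist. Broadcast the packets once.
   - Otherwise, if $\tau=1$, repeat the broadcast for $CN$ rounds.
   - Otherwise, let $q=\lceil C\sqrt N\rceil$. For $q$ fresh epochs, broadcast the packets and store all packets heard. In each of $q$ further epochs, use the first round to identify the neighbors and the second to broadcast the stored packets addressed to them.
3. Each agent $j$ obtains $a_j$ from its local chain rule.

Each broadcast holds at most $d^2$ packets. The same procedure applies to any instance on which (1) is differentiable.

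## V. Complexity Analysis

*Assumption 1.* The integers $d,K,\tau$ and the positive numbers $\lambda,\mu,\eta_\varphi,\eta$ are fixed, and $\eta\le\eta_0(d,K,\mu,\eta_\varphi)$ as in Lemma 4. Implicit constants depend only on these parameters, and $N$ is sufficiently large.

*Definition 1.* (Computing the cut) Put $\delta=\lambda\eta^2(d+1)^{-2K}$, which does not depend on $N$. A protocol *computes the cut* if each agent $j$ outputs $\hat a_j$ and, with $a$ as in (4),
$$\frac1N\sum_j\Pr\big(|\hat a_j-a_j|\le\delta\big)\ge\frac23 .$$

**Theorem 1.** (Round Complexity) *Under Assumption 1, the least number $T^*$ of rounds needed to compute the cut satisfies:*

*(a) If $2(K-1)\le\tau$, then $T^*\le2(K-1)$.*

*(b) If $2(K-1)>\tau\ge2$, then $T^*=\Omega(\sqrt{N/B})$ and $T^*=O(\sqrt N)$.*

*(c) If $K\ge2$ and $\tau=1$, then $T^*=\Omega(N/B)$ and $T^*=O(N)$.*

*The lower bounds hold for all $B\ge\log_2N$. The upper bounds hold for $B\ge C_0\log_2N$ with a suitable constant $C_0$.*

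*Discussion:* On an expander, gossip gives every agent the value of $h$, to any fixed accuracy, in $O(\log N)$ rounds. The gradient can thus cost $N/\log^2N$ times as much as the value, up to a constant. The spectral gap is identical in all three cases, so it cannot control the cost of a cut. Even keeping every link alive for the whole of (1) is not enough.

**Corollary 1.** (Unicast) *Suppose each agent $j$ must output $s_{j+1}$, with indices modulo $N$ and average success probability at least $2/3$. Every protocol needs $\Omega(N/B)$ rounds if $\tau=1$, and $\Omega(\sqrt{N/B})$ rounds if $\tau\ge2$.*

*Definition 2.* (Depth) Consider an inequality $a^\top x+b^\top y+c\le0$ with $\|a\|_\infty,\|b\|_\infty\le1$. Its *depth* is the value of its left side at the query point. It is a *valid cut* if its depth is non-negative and it holds whenever $h(x,y)\le\varepsilon$.

**Theorem 2.** (Arbitrary Cuts) *Under Assumption 1, let $K=\tau+1$ and let $H$ have girth greater than $4\tau$. Then the diagonal entries of $J$ equal a constant $m_0$. Take the query point $x=0$, $y=m_0s$.*

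*The deepest valid cut has expected depth at least $\Omega(N)-\varepsilon$. Suppose that after $T\ge1$ rounds each agent outputs $\hat a_j,\hat b_j\in[-1,1]$, and that with probability at least $1-p$ these are the coefficients of a valid cut. Counting failures as depth zero, its expected depth is at most*
$$O(N)\cdot\big(p+\sqrt{TB/N}\big)\ \text{ if }\tau=1,\qquad O(N)\cdot\big(p+T\sqrt{B/N}\big)\ \text{ if }\tau\ge2 .$$

These bounds say nothing once $B\ge N$, which happens when messages carry large models. For that regime we take $m$ coordinatewise copies of (3), so that $s_i\in\{-1,1\}^m$ and (4) holds in each coordinate.

*Definition 3.* (Linear protocol) Each broadcast consists of $O(1)$ exact vectors in $\mathbb R^m$. Every broadcast or output vector is a linear combination, with scalar weights, of the agent's input and the vectors it has received, plus an offset. The weights and offsets do not depend on $s$. They may depend on the seed and on the entire graphs of all completed rounds.

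**Theorem 3.** (Arbitrary Dimension) *Under Assumption 1, let $2(K-1)>\tau$ and let $m$ be arbitrary. Suppose that under a linear protocol an expected fraction at least $2/3$ of the agents output $a_j$ exactly, as a function of $s$. The protocol needs $\Omega((N/\log N)^{1/4})$ rounds if $\tau=1$, and $\Omega((N/\log N)^{1/6})$ rounds if $\tau\ge2$.*

## VI. Conclusion

With short messages, the $O(K)$ cost per cut in [1] is attainable exactly when links last through both the forward and the backward pass. Beyond that threshold, the best protocol is, up to logarithms, to use random relays or to wait for the former neighbor to return. The obstruction is already present for strongly convex quadratics on expanders.

## VII. Future Directions

The logarithmic gaps in Theorem 1 remain open. Theorem 3 treats only exact linear protocols, and its exponents do not match Algorithm 1. We prove no lower bound for general protocols with $B\ge N$. Finally, our results concern a single cut with agent-wise coefficients. They do not bound the total cost of solving a bilevel problem by other means.

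## Appendix

### A. Proof of Theorem 1

Relative entropy $\mathrm{KL}$ and mutual information $I$ are measured in nats.

The estimator occupies the first $T_0=\lceil(K-1)/\tau\rceil$ epochs. Let $\xi$ consist of the seed and the placements of these epochs. It determines $J$ and the following sets.

- $C_j$ consists of $j$ and all agents from which a chain of messages can reach $j$ by the end of epoch $T_0$. The view $V_j$ of agent $j$ at that time is a function of $(\xi,s_{C_j})$.
- $S_j$ is the ball of radius $3\tau T_0$ about $j$ in the union of the graphs of these epochs. It contains $C_j$ and the support of row $j$ of $J^\top J$.

We have $l\in S_j$ if and only if $j\in S_l$, and $|S_j|\le\Lambda$ for a constant $\Lambda$.

Consider a protocol with $T\ge1$ rounds, and pad it so that it lasts exactly $T$ further epochs. Write $\pi_1,\dots,\pi_T$ for their placements, viewed as maps from slots to agents. Let $\mathcal F_t$ be generated by $\xi,s,\pi_1,\dots,\pi_t$.

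**Scenes.** Let $\mathcal B(v)$ be the ball of radius $\tau$ about slot $v$ in $H$, and let $D=\max_v|\mathcal B(v)|=O(1)$. A *scene* is a pair $u=(v,\alpha)$, where $\alpha$ is an injection from $\mathcal B(v)$ to the agents. Its *center* is the agent $\alpha(v)$.

The scene of $j$ under a placement $\pi$ is $U_j=(v,\pi|_{\mathcal B(v)})$ with $v=\pi^{-1}(j)$. Let $P_j$ be its law when $\pi$ is uniform. Write $U_{t,j}$ for the scene under $\pi_t$.

#### 1) Lemma 1 (Subadditivity over Scenes)

*If $\pi$ is uniform and $X$ is any finitely valued random variable, then*
$$\sum_jI(U_j;X)\le2D\,I(\pi;X).$$

*Proof.* We use the following statement, which is [16, Theorem 4 and Eq. (34)] with equal weights on the complements of the sets. Let $\nu_0$ be the uniform law on bijections and $\nu$ any law. If every pair of slots intersects at most $\theta$ of the sets $\mathcal B_1,\dots,\mathcal B_N$, then the marginals on these sets satisfy
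$$\sum_v\mathrm{KL}(\nu|_{\mathcal B_v}\,\|\,\nu_0|_{\mathcal B_v})\le\theta\,\mathrm{KL}(\nu\|\nu_0).$$
For $\mathcal B_v=\mathcal B(v)$ we may take $\theta=2D$.

The left side has one term for each scene $(v,\alpha)$. The event $\pi|_{\mathcal B(v)}=\alpha$ is the event $U_{\alpha(v)}=(v,\alpha)$. Grouping the terms by center therefore turns the left side into $\sum_j\mathrm{KL}(\mathrm{Law}_\nu(U_j)\|P_j)$. Take $\nu$ to be the law of $\pi$ given $X$, and average over $X$. ∎

**Records.** The *payload* of an agent at the start of an epoch is the string it is about to broadcast if $\tau=1$, and its entire view if $\tau\ge2$. The *record* $\mathrm{rec}_t(u)$ consists of the scene $u$ and the epoch-$t$ payloads of its agents other than the center. The map $\mathrm{rec}_t$ is $\mathcal F_{t-1}$-measurable. Put $X_{t,j}=\mathrm{rec}_t(U_{t,j})$.

The seed, the previous view of $j$ and $X_{t,j}$ determine the view of $j$ after epoch $t$. For $\tau=1$ this is immediate. For $\tau\ge2$, simulate the protocol in the ball. From an agent at distance $q$ only the first $\tau-q+1$ broadcasts are needed, and these depend only on data inside the ball.

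Extend the protocol's maps arbitrarily, with the same ranges, to views that cannot occur. The simulation is then defined for every sequence of records centered at $j$. Suppressing the seed, the output of $j$ is
$$O_j=o_j(V_j;X_{1,j},\dots,X_{T,j})$$
for a fixed function $o_j$.

**Ghosts.** A *ghost* is a scene $u=(v,\alpha)$ with $v$ uniform and $\alpha$ a uniform injection, drawn independently of everything else. Let $u[j]$ be obtained by composing $\alpha$ with the transposition of $j$ and $\alpha(v)$. Then $u[j]$ has law $P_j$, and all its agents other than $j$ occur in $u$.

For each $t$, draw two ghosts $u_t^1,u_t^2$. Let $R_t$ consist of these scenes and the epoch-$t$ payloads of all their agents, taken from the true run. Ghosts never affect the run. For every $j$, the record $Y_{t,j}^c=\mathrm{rec}_t(u_t^c[j])$ is a function of $R_t$.

A string has $B$ bits and a view has $O(TB)$ bits. Hence $R=(R_1,\dots,R_T)$ takes at most $e^L$ values, where
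$$L=O(TB)\ \text{ if }\tau=1,\qquad L=O(T^2B)\ \text{ if }\tau\ge2. \tag{5}$$
The next lemma shows that this one short object can stand in for the observations of a typical agent.

#### 2) Lemma 2 (Ghost Replacement)

*Let $f_1,\dots,f_N$ be $\mathcal F_0$-measurable functions from sequences of records to $[0,1]$. Then*
$$\frac1N\sum_j\mathbb E\big[f_j(X_{1,j},\dots,X_{T,j})-f_j(Y^1_{1,j},\dots,Y^1_{T,j})\big]\le4\sqrt{DL/N}.$$

*Proof.* Define
$$Z_{t,j}=2^{t-T}\sum_{c_{t+1},\dots,c_T\in\{1,2\}}f_j\big(X_{1,j},\dots,X_{t,j},Y_{t+1,j}^{c_{t+1}},\dots,Y_{T,j}^{c_T}\big).$$
By symmetry between the two ghosts, the left side of the claim is $N^{-1}\sum_j\mathbb E[Z_{T,j}-Z_{0,j}]$.

Fix $\gamma\in(0,1]$ and let $\phi(z)=z-\gamma z^2$, which is 1-Lipschitz on $[0,1]$. Fix $t$ and $j$, and condition on $\mathcal G=(\mathcal F_{t-1},R_{>t})$. Let $q(u)$ be the expression for $Z_{t,j}$ with $X_{t,j}$ replaced by $\mathrm{rec}_t(u)$ and all other arguments unchanged. The function $q$ is determined by $\mathcal G$, and
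$$Z_{t,j}=q(U_{t,j}),\qquad Z_{t-1,j}=\tfrac12\big(q(u_t^1[j])+q(u_t^2[j])\big).$$

Let $\bar q$ and $\sigma^2$ be the mean and variance of $q$ under $P_j$. The ghosts of epoch $t$ are independent of $\mathcal G$, because $\mathcal G$ is determined by the true run and the later ghosts. Therefore
$$\mathbb E[\phi(Z_{t-1,j})\mid\mathcal G]=\phi(\bar q)-\gamma\sigma^2/2. \tag{6}$$

The true scene $U_{t,j}$ need not be independent of $\mathcal G$. Let $Q_j$ be its conditional law. Put
$$\psi=\phi(q)-\mathbb E_{P_j}\phi(q),\qquad\text{where }\ \mathbb E_{P_j}\phi(q)=\phi(\bar q)-\gamma\sigma^2 .$$
The Lipschitz property gives $|\psi|\le1$ and $\mathbb E_{P_j}\psi^2\le\sigma^2$. By the variational formula for relative entropy and the bound $e^z\le1+z+z^2$ for $|z|\le1$,
$$\frac\gamma2\,\mathbb E_{Q_j}\psi\le\mathrm{KL}(Q_j\|P_j)+\ln\mathbb E_{P_j}e^{\gamma\psi/2}\le\mathrm{KL}(Q_j\|P_j)+\frac{\gamma^2\sigma^2}4 .$$
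Consequently,
$$\mathbb E[\phi(Z_{t,j})\mid\mathcal G]\le\phi(\bar q)-\gamma\sigma^2/2+\frac2\gamma\mathrm{KL}(Q_j\|P_j). \tag{7}$$

Subtract (6) from (7). The variance terms cancel, which is the purpose of the second ghost. Since $U_{t,j}$ has law $P_j$ given $\mathcal F_{t-1}$, taking expectations gives
$$\mathbb E[\phi(Z_{t,j})-\phi(Z_{t-1,j})]\le\frac2\gamma I(U_{t,j};R_{>t}\mid\mathcal F_{t-1}).$$
By Lemma 1 and the chain rule,
$$\sum_{t,j}I(U_{t,j};R_{>t}\mid\mathcal F_{t-1})\le2D\sum_tI(\pi_t;R\mid\mathcal F_{t-1})=2D\,I(\pi_1,\dots,\pi_T;R\mid\mathcal F_0)\le2DL .$$
Since $z-\gamma\le\phi(z)\le z$ on $[0,1]$, we obtain
$$\frac1N\sum_j\mathbb E[Z_{T,j}-Z_{0,j}]\le\gamma+\frac{4DL}{\gamma N}.$$
Take $\gamma=2\sqrt{DL/N}$. If this exceeds 1, the claim is trivial. ∎

#### 3) Lemma 3 (Locality of Outputs)

*There are a random variable $R'$, independent of $s$ given $\xi$, and outputs $O_j'$ that are functions of $(\xi,s_{C_j},R')$, such that for all $[0,1]$-valued functions $F_j$,*
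$$\frac1N\sum_j\mathbb E\big[F_j(\xi,s_{S_j},O_j)-F_j(\xi,s_{S_j},O'_j)\big]\le\Delta:=\big(4\sqrt D+\sqrt{\Lambda/2}\big)\sqrt{L/N}.$$

*Proof.* By Lemma 2, replacing $O_j$ with $o_j(V_j;Y^1_{1,j},\dots,Y^1_{T,j})$ costs at most $4\sqrt{DL/N}$ on average. The new output is a function of $(\xi,s_{C_j},R)$.

Given $\xi$, the inputs are independent and each index lies in at most $\Lambda$ of the sets $S_j$. Shearer's inequality gives
$$\sum_jI(s_{S_j};R\mid\xi)\le\Lambda\, I(s;R\mid\xi)\le\Lambda L .$$
Draw $R'$ from the law of $R$ given $\xi$, independently of $s$, and define $O_j'$ by using $R'$ in place of $R$. By Pinsker's inequality, the laws of $(\xi,s_{S_j},R)$ and $(\xi,s_{S_j},R')$ are within total variation distance $\sqrt{I(s_{S_j};R\mid\xi)/2}$. The average of these distances is at most $\sqrt{\Lambda L/(2N)}$. ∎

#### 4) Lemma 4 (Hidden Inputs)

Call agent $j$ *dependent* if some $l\notin C_j$ has $2\lambda(J^\top J)_{jl}>\delta$. This property is determined by $\xi$.

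*There is $\eta_0(d,K,\mu,\eta_\varphi)>0$ such that, for $\eta\le\eta_0$, every row of $J$ has $\ell_1$ norm at most $1/2$. If also $2(K-1)>\tau$, each agent is dependent with probability $1-O(1/N)$.*

*Proof.* Write $z^k=\eta M_k(x+s)$, so that $J=\eta M_K$. Let $\mathcal L_{k,k'}$ be the Laplacian of the links present in both rounds $k$ and $k'$. By (1), $M_1=I$ and
$$M_{k+1}=W_kM_k+I-\eta\Big(M_k+2\mu\mathcal L_{k,k}M_k+2\eta_\varphi\sum_{k'\le k}\mathcal L_{k,k'}M_{k'}\Big). \tag{8}$$
In both the $\ell_2$ and $\ell_\infty$ operator norms, $\|W_k\|=1$ and $\|\mathcal L_{k,k'}\|\le2d$. For $\eta\le1$, induction gives $\|M_K-\bar M\|\le C'\eta$ and $\|\bar M\|\le K$. Here $\bar M$ is the value of $M_K$ at $\eta=0$, and $C'$ depends only on $d,K,\mu,\eta_\varphi$. This proves the first claim.

Entrywise, $\bar M\ge\Pi:=W_{K-1}\cdots W_1\ge0$. Every positive entry of $\Pi^\top\Pi$ is at least $(d+1)^{2-2K}$. For small enough $\eta_0$, therefore,
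$$(\Pi^\top\Pi)_{jl}>0\quad\Longrightarrow\quad2\lambda(J^\top J)_{jl}\ge\lambda\eta^2(d+1)^{2-2K}>\delta .$$
It remains to find such an $l$ outside $C_j$.

If $T_0=1$, then $\Pi^\top\Pi=W_1^{2(K-1)}$ and $C_j$ is the ball of radius $\tau$ about $j$. Since $H$ is connected and $N>D$, some agent $l$ is at distance $\tau+1\le2(K-1)$ from $j$. This agent works.

If $T_0\ge2$, let $i$ be the neighbor of $j$ in the lowest-numbered slot in epoch 1. Let $l$ be the neighbor of $i$ in the lowest-numbered slot in epoch $T_0$. The matrices $W_k$ have positive diagonals, so $\Pi_{ij}>0$ and $\Pi_{il}>0$. Hence $(\Pi^\top\Pi)_{jl}>0$.

Condition on the earlier epochs and, in epoch $T_0$, on the slot of $i$ and the scene of $j$. These determine $C_j$. With probability $1-O(1/N)$, agent $i$ is farther than $\tau+1$ from $j$ in that epoch. In this case $l$ is uniform among at least $N-D-1$ agents, so it lies in $C_j$ with probability $O(1/N)$. ∎

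#### 5) Proof of Theorem 1 and Corollary 1

*Lower bounds.* Apply Lemma 3 with $F_j$ the indicator that the output is within $\delta$ of $a_j$.

Suppose $j$ is dependent, with witness $l$. By (4), flipping $s_l$ changes $a_j$ by more than $2\delta$, while it leaves $O_j'$ unchanged. Given $\xi$, the output $O_j'$ thus succeeds with probability at most $1/2$. By Lemma 4, the average success probability of the protocol is at most
$$\tfrac12+O(1/N)+\Delta .$$
Reaching $2/3$ requires $L=\Omega(N)$. Now (5) gives the lower bounds in (b) and (c).

For Corollary 1, use the same argument with $T_0=0$, $C_j=\{j\}$ and $S_j=\{j,j+1\}$. Lemma 3 applies because $C_j\subseteq S_j$ and each index lies in two of the sets $S_j$.

*Upper bounds.* On (3), each number in Algorithm 1 is an affine function, with bounded coefficients, of $O(1)$ earlier numbers. There are $O(K)$ stages. Rounding to $O(1)$ bits therefore keeps the error below $\delta$, and an addressed packet needs $O(\log N)$ bits. Case (a) follows.

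Each $a_j$ depends on $O(1)$ deliveries. It suffices to make the failure probability of a given delivery, from $i$ to $i'$, an arbitrarily small constant.

If $\tau=1$, the two agents are adjacent in each round independently with probability $d/(N-1)$. The delivery fails with probability at most $e^{-Cd}$.

If $\tau\ge2$, consider the neighbor of $i$ in the lowest-numbered slot during each of the first $q$ epochs. These agents are independent and uniform on $N-1$ possibilities. Markov's inequality, applied to the number of coinciding pairs, shows that at least $q/2$ are distinct except with probability $q/(N-1)$. Unless $i'$ is already one of them, it meets one in each later epoch independently with probability at least $q/(2N)$. The delivery fails with probability at most $q/(N-1)+e^{-C^2/2}$. ∎

### B. Proof of Theorem 2

Here $T_0=1$, and all distances refer to the graph of the first epoch. By (8), $J$ is a polynomial of degree $\tau$ in its adjacency matrix, with leading coefficient
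$$m_\tau=\eta\Big(\frac1{d+1}+2\eta(\mu+\eta_\varphi)\Big)^\tau>0 .$$
By the girth assumption, walks of length at most $\tau$ are counted as in the $d$-regular tree. Thus $J_{il}=m_{\operatorname{dist}(i,l)}$ for constants $m_q$, with $m_q=0$ for $q>\tau$.

The residual at the query point is $e=m_0s-Js$, that is,
$$e_i=-\sum_{l\ne i}J_{il}s_l .$$
This sum contains an independent sign of weight $m_\tau$, so $\mathbb E|e_i|\ge m_\tau$. The inequality $\operatorname{sgn}(e)^\top(y-J(x+s))\le\varepsilon$ follows from (2) and has depth $\|e\|_1-\varepsilon$. Its coefficients lie in $[-1,1]$ by Lemma 4 and the symmetry of $J$. When its depth is negative, use the zero cut instead. This proves the first claim.

Any valid cut holds on the affine space $y=J(x+s)$. This forces $a+Jb=0$ and $c\le-b^\top Js$, so its depth is at most $b^\top e$. Put $w=\hat a+J\hat b$. We always have $\|w\|_1\le2N$ and $|\hat b^\top e|\le N$, and $w=0$ with probability at least $1-p$. By (5), it suffices to prove
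$$\mathbb E[\hat b^\top e]=O\big(N\Delta+\mathbb E\|w\|_1\big). \tag{9}$$

Let $\alpha_{jl}=\mathbb E[\hat a_js_l\mid\xi]$ and $\beta_{jl}=\mathbb E[\hat b_js_l\mid\xi]$. Apply Lemma 3 to
$$F_j=\frac12+\frac1{4\Lambda}\sum_{l\in S_j\setminus C_j}\big(\operatorname{sgn}(\alpha_{jl})\hat a_j+\operatorname{sgn}(\beta_{jl})\hat b_j\big)s_l\in[0,1].$$
With the output $O_j'$, this function has mean $1/2$. Hence
$$\mathbb E\sum_{\tau<\operatorname{dist}(j,l)\le3\tau}\big(|\alpha_{jl}|+|\beta_{jl}|\big)\le4\Lambda N\Delta. \tag{10}$$
Put $\Gamma_q=\mathbb E\sum_{\operatorname{dist}(i,l)=q}|\beta_{il}|$. Then $\Gamma_q=O(N\Delta)$ for $\tau<q\le3\tau$.

Now let $\operatorname{dist}(i,l)=q$ with $1\le q\le\tau$. Extend the shortest path from $l$ to $i$ by $\tau$ steps without backtracking, ending at an agent $j$. By the girth assumption, this is the unique shortest path from $l$ to $j$, and its length lies in $(\tau,2\tau]$. By uniqueness, every $i'\ne i$ within distance $\tau$ of $j$ satisfies $q<\operatorname{dist}(i',l)\le3\tau$.

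Multiply the definition of $w_j$ by $s_l$ and take conditional expectations:
$$m_\tau\beta_{il}=\mathbb E[w_js_l\mid\xi]-\alpha_{jl}-\sum_{i'\ne i}J_{ji'}\beta_{i'l}.$$
Sum the absolute values over all pairs $(i,l)$ at distance $q$. Each $j$, and each pair $(i',l)$, occurs $O(1)$ times. With (10), this gives
$$\Gamma_q=O\Big(\mathbb E\|w\|_1+N\Delta+\sum_{q<q'\le3\tau}\Gamma_{q'}\Big).$$
Downward induction yields $\Gamma_q=O(\mathbb E\|w\|_1+N\Delta)$ for $q=\tau,\dots,1$. Finally,
$$\mathbb E[\hat b^\top e]=-\mathbb E\sum_{i\ne l}J_{il}\beta_{il}\le\sum_{q=1}^\tau\Gamma_q ,$$
which proves (9). ∎

### C. Proof of Theorem 3

We may assume $T\le N$. Identify each transmitted vector, apart from its offset, with its weights on $s_1,\dots,s_N$, a point of $\mathbb R^N$.

Let $\mathcal K_j^t\subseteq\mathbb R^N$ be the span available to agent $j$ after the $t$-th further epoch. It has dimension $O(T)$, and the vectors of $\mathcal K_j^0$ are supported on $C_j$. Let $w_j$ now denote row $j$ of $2\lambda J^\top J$. By (4), an exact output requires $w_j\in\mathcal K_j^T$.

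For a scene $u$, define a subspace $\mathcal P_t(u)$ as follows. If $\tau=1$, it is spanned by the vectors that the agents of $u$ are about to broadcast. If $\tau\ge2$, it is the sum of their spaces $\mathcal K_i^{t-1}$. Its dimension is at most $\zeta$, where $\zeta=O(1)$ in the first case and $\zeta=O(T)$ in the second. It is determined by $\mathcal F_{t-1}$, and
$$\mathcal K_j^t\subseteq\mathcal K_j^{t-1}+\mathcal P_t(U_{t,j}). \tag{11}$$
Define
$$\Phi_t=\max_{\dim V\le(T-t)\zeta}\#\{j:w_j\in\mathcal K_j^t+V\}.$$
By hypothesis, $\mathbb E\Phi_T\ge2N/3$.

*Initial value.* If $j$ is dependent and $w_j\in\mathcal K_j^0+V$, then $V$ contains a nonzero vector supported on $S_j$. Each $S_j$ intersects at most $\Lambda^2$ of the sets $S_i$, and nonzero vectors with disjoint supports are linearly independent. So there are at most $\Lambda^2\dim V$ such agents. Lemma 4 gives $\mathbb E\Phi_0=O(T\zeta)$.

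*One epoch.* Condition on $\mathcal F_{t-1}$. For $\dim V\le(T-t)\zeta$ and a scene $u$ with center $j$, let
$$\chi_V(u)=\mathbf 1\{w_j\in\mathcal K_j^{t-1}+\mathcal P_t(u)+V\}.$$
By (11), $\Phi_t\le\max_V\sum_j\chi_V(U_{t,j})$.

For a ghost $u$ we have $\mathcal P_t(u[j])\subseteq\mathcal K_j^{t-1}+\mathcal P_t(u)$. The space $\mathcal P_t(u)+V$ does not depend on $j$ and has dimension at most $(T-t+1)\zeta$. Hence, for each fixed $V$,
$$\mathbb E\sum_j\chi_V(U_{t,j})=\mathbb E\sum_j\chi_V(u[j])\le\Phi_{t-1}. \tag{12}$$

*Counting the functions $\chi_V$.* There are finitely many of them. Choose one $V$ for each. The resulting finitely many spaces
$$\operatorname{span}(w_j)+\mathcal K_j^{t-1}+\mathcal P_t(u)+V$$
have dimension at most some $\kappa=O(T\zeta)$. A generic linear map $\mathbb R^N\to\mathbb R^\kappa$ is injective on all of them, so it preserves every value $\chi_V(u)$. Fix such a map, and represent the image of $V$ as the column space of a $\kappa\times\kappa$ matrix of variables.

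Each value $\chi_V(u)$ is now determined by the ranks of two matrices with $\kappa$ rows, one with the image of $w_j$ as a column and one without. A rank is determined by the indices $i\le\kappa$ for which the sum of the squared $i\times i$ minors vanishes. There are at most $N^{D+1}$ scenes. Thus $\chi_V$ is determined by which of at most $2\kappa N^{D+1}$ polynomials vanish, each of degree at most $2\kappa$ in $\kappa^2$ variables.

By [18], polynomials in $n$ variables whose degrees sum to $S$ have at most $\binom{n+S}{n}\le(S+1)^n$ zero patterns. So there are at most $e^{L'}$ functions $\chi_V$, where $L'=O(\kappa^2\log N)$.

*Conclusion.* Let $\chi^*$ maximize $\sum_j\chi_V(U_{t,j})$. Still conditioning on $\mathcal F_{t-1}$, Lemma 1 gives $\sum_jI(U_{t,j};\chi^*)\le2DL'$. By Pinsker's inequality and (12),
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\Phi_{t-1}+\sum_j\sqrt{I(U_{t,j};\chi^*)/2}\le\Phi_{t-1}+\sqrt{NDL'} .$$
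Summing over $t$ gives
$$2N/3\le\mathbb E\Phi_T=O\big(T^2\zeta\sqrt{N\log N}\big).$$
Substituting $\zeta=O(1)$ and $\zeta=O(T)$ proves the two bounds. ∎
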